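\documentclass[aps,pra,reprint,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Conv}{Conv}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}

\begin{document}

\title{A short proof of the robustness bound on the statistical complexity of quantum circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bu, Koh, Li, Luo and Zhang proved that adding a channel of free robustness $\gamma$ to a set of free channels multiplies its Rademacher and Gaussian complexities by at most $1+\gamma$. We prove this theorem directly from the definitions, by taking the expectation of a single inequality. The reason it holds is that the admixture which makes the new channel free also keeps every free channel free. The proof uses no lemmas, gives the same optimal constant, and applies to arbitrary random weights of mean zero. We also include a self-contained proof of the companion bound for circuits that use the new channel several times.
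\end{abstract}

\maketitle

\section{Introduction}

A learning model built from quantum circuits becomes more expressive when it is given a new kind of gate, and it may then need more data to generalize. Expressive power is commonly measured by the Rademacher and Gaussian complexities~\cite{BM}, which record how well a class of functions correlates with random noise. The strength of a gate can be measured by its free robustness $\gamma$, a quantity that goes back to the work of Vidal and Tarrach on entanglement~\cite{VT}.

Bu, Koh, Li, Luo and Zhang~\cite{Bu} related these two notions. Their main theorem states that adding one channel to a set of free channels multiplies the complexity by at most $1+\gamma$. The constant is the delicate point. The new channel is a difference of two mixtures of free channels, with weights $1+\gamma$ and $\gamma$, and estimating the two terms separately gives only $1+2\gamma$. That estimate underlies their bound for repeated uses of the channel, as well as their later bound for noisy circuits~\cite{BuNoise}. To reach $1+\gamma$, Appendix~B of Ref.~\cite{Bu} isolates the set of sign vectors on which the new channel beats every free channel. One lemma shows that this set is disjoint from its negative, a second compares a sum over these two sets with the sum over all sign vectors, and a nine-step computation then assembles the pieces. We know of no other proof of the theorem.

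In this work, we show that none of these steps is needed. Instead of decomposing the new channel, we mix \emph{every} channel in the class with one fixed mixture of free channels. This scales the complexity by exactly $1/(1+\gamma)$ and moves the whole class into the convex hull of the free set, which proves the theorem.

The ingredients are standard. The behavior of the Rademacher complexity under translations, dilations and convex hulls is textbook material~\cite{BM,SB}, and the convex geometry of robustness measures is developed by Regula~\cite{Regula}. Our contribution is the observation that a single mixing channel serves the entire class. For completeness we also prove the second theorem of Ref.~\cite{Bu}, on repeated uses. Its original proof is already short, and ours is a scalar version of the same mechanism, namely the submultiplicativity of $1+2\gamma$ under composition (see also Seddon and Campbell~\cite{SC}). Neither proof relies on any cited result.

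\section{Preliminaries}

\subsection{Function classes from quantum channels}

An $n$-qubit channel $\Phi$ assigns to each pair $z=(x,y)$ of $n$-bit strings the transition probability
\begin{equation}
f_\Phi(z)=\Tr\big[\Phi(\proj{x})\proj{y}\big]\in[0,1].
\end{equation}
This expression is linear in $\Phi$. A nonempty set $\Omega$ of channels gives the function class $\cF(\Omega)=\{f_\Phi:\Phi\in\Omega\}$.

\subsection{Statistical complexity}

Fix samples $S=(z_1,\ldots,z_m)$, and let $\epsilon=(\epsilon_1,\ldots,\epsilon_m)$ be an integrable random vector in $\mathbb{R}^m$ with mean zero. Put
\begin{align}
L_\epsilon(\Phi)&=\frac1m\sum_{i=1}^m\epsilon_i f_\Phi(z_i),\\
\hat C_S(\cF(\Omega))&=\mathbb{E}\,\sup_{\Phi\in\Omega}L_\epsilon(\Phi).
\end{align}
The supremum is continuous in $\epsilon$ and has modulus at most $\frac1m\sum_i|\epsilon_i|$, so its expectation exists. For a distribution $D$ on the sample space, let $C_D$ be the average of $\hat C_S$ over $S\sim D^m$.

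When the $\epsilon_i$ are independent uniform signs, $\hat C_S$ and $C_D$ are the empirical and expected \emph{Rademacher complexities} $\hat R_S$ and $R_D$. When they are independent standard normal variables, we obtain the \emph{Gaussian complexities} $\hat G_S$ and $G_D$.

\subsection{Free channels and free robustness}

Let $\cO$ be a nonempty set of $n$-qubit channels, called \emph{free}. We call a pair $(\lambda,B)$, with $\lambda\geq0$ and $B\in\Conv(\cO)$, \emph{feasible} for a channel $\Psi$ if
\begin{equation}\label{eq:feasible}
\frac{\Psi+\lambda B}{1+\lambda}\in\Conv(\cO).
\end{equation}
The \emph{free robustness} $\gamma(\Psi)$ is the infimum of $\lambda$ over feasible pairs, and $\gamma_{\max,n}$ is the supremum of $\gamma$ over all $n$-qubit channels. Either may be infinite, in which case the corresponding upper bound below is vacuous.

We write $\cO_\Psi=\cO\cup\{\Psi\}$. For $k\geq1$, we write $\cO_\Psi^{(k)}$ for the set of compositions of one or more members of $\cO_\Psi$ in which $\Psi$ occurs at most $k$ times. Ref.~\cite{Bu} admits only compositions of polynomial length. Allowing any finite length enlarges the class, so our upper bounds cover that convention too.

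\section{Results}

\subsection{Statistical complexity bounds}

We begin with the main theorem. Its Rademacher case is Theorem~1 of Ref.~\cite{Bu}, and its Gaussian case is treated in Appendix~E of that paper.

\begin{thm}\label{thm:1}
For any nonempty set $\cO$ of channels, any channel $\Psi$, any samples $S$ and any weights $\epsilon$ of mean zero,
\begin{equation*}
\hat C_S(\cF(\cO))\leq\hat C_S(\cF(\cO_\Psi))\leq(1+\gamma(\Psi))\,\hat C_S(\cF(\cO)).
\end{equation*}
For any distribution $D$, the same inequalities hold with $C_D$ in place of $\hat C_S$.
\end{thm}

The proof is in Appendix~\ref{app:1}. Geometrically, if $\Conv(\cO)$ is dilated about its point $B$ until it reaches $\Psi$, then it still contains $\cO$, and its complexity has been multiplied by the dilation factor. The original proof pairs $\epsilon$ with $-\epsilon$ and so needs symmetric weights, whereas ours needs only mean zero.

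We turn next to repeated uses of $\Psi$, the subject of Theorem~2 of Ref.~\cite{Bu}. Here compositions of free channels must be free. This standard property of resource theories is used tacitly in Ref.~\cite{Bu}, where circuits containing no $\Psi$ are identified with $\cO$. Example~2 shows that it cannot be dropped.

\begin{thm}\label{thm:2}
Let $\cO$ be closed under composition, and let $\epsilon$ and $-\epsilon$ have the same distribution, as in the Rademacher and Gaussian cases. Then, for any channel $\Psi$, any $k\geq1$ and any samples $S$,
\begin{equation*}
\hat C_S(\cF(\cO_\Psi^{(k)}))\leq\gamma^*\,\hat C_S(\cF(\cO)),
\end{equation*}
where $\gamma^*=\min\{1+2\gamma_{\max,n},\,(1+2\gamma(\Psi))^k\}$. For any distribution $D$, the same inequality holds with $C_D$ in place of $\hat C_S$.
\end{thm}

The proof is in Appendix~\ref{app:2}.

Both examples below use one qubit and the single sample $z=(0,0)$. In this setting $\hat R_S(\cF(\Omega))$ is half the difference between the largest and smallest values of $f_\Phi(z)$ on $\Omega$.

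\medskip
\noindent\textit{\textbf{Example 1}} (the constant in Theorem~\ref{thm:1} is optimal):
Let $\Lambda_p$ be the channel that discards its input and prepares $p\proj{0}+(1-p)\proj{1}$, so that $f_{\Lambda_p}(z)=p$. Given $\lambda>0$, take $a=1/(1+\lambda)$, $\cO=\{\Lambda_0,\Lambda_a\}$ and $\Psi=\Lambda_1$. The pair $(\lambda,\Lambda_0)$ is feasible, so $\gamma(\Psi)\leq\lambda$. Adding $\Psi$ raises the Rademacher complexity from $a/2$ to $1/2$, that is, by the factor $1+\lambda$. By Theorem~\ref{thm:1}, $\gamma(\Psi)=\lambda$ and the upper bound is attained.

\medskip
\noindent\textit{\textbf{Example 2}} (Theorem~\ref{thm:2} needs closure):
Let $\cO$ consist of the conjugations by the Pauli matrices $X$ and $Y$, and let $\Psi$ be their average. Then $\gamma(\Psi)=0$ and $\gamma^*=1$. Both members of $\cO$ have $f_\Phi(z)=0$, so $\hat R_S(\cF(\cO))=0$. However, $\cO_\Psi^{(1)}$ also contains the identity channel, because $X^2=I$. Hence $\hat R_S(\cF(\cO_\Psi^{(1)}))=1/2$.

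\subsection{Generalization error bounds}

The consequence for learning follows as in Ref.~\cite{Bu}. Let $er_D(\Phi)$ and $er_S(\Phi)$ be the averages of the loss $1-f_\Phi$ over $D$ and over $S$, respectively. We use the following standard bound~\cite{BM,MRT}. If $\mathcal G$ is a class of $[0,1]$-valued functions and $0<\delta<1$, then with probability at least $1-\delta$ over $S\sim D^m$, every $g\in\mathcal G$ satisfies
\begin{equation*}
\mathbb{E}_D[g]\leq\frac1m\sum_{i=1}^m g(z_i)+2\hat R_S(\mathcal G)+3\sqrt{\frac{\log(2/\delta)}{2m}}.
\end{equation*}
Replacing each $f_\Phi$ by $1-f_\Phi$ leaves $\hat R_S$ unchanged, since the signs are symmetric. So if $\cO$ is closed under composition, Theorem~\ref{thm:2} shows that, with probability at least $1-\delta$, every $\Phi\in\cO_\Psi^{(k)}$ satisfies
\begin{equation*}
er_D(\Phi)\leq er_S(\Phi)+2\gamma^*\hat R_S(\cF(\cO))+3\sqrt{\frac{\log(2/\delta)}{2m}}.
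\end{equation*}

\section{Conclusion}

We have shown that the bound $1+\gamma(\Psi)$ of Bu \textit{et al.}\ is the expectation of an inequality that holds for each weight vector separately. The term responsible for the extra $\gamma$ in the termwise estimate does not have to be estimated at all: it involves one fixed channel, and so it has mean zero. Since the argument rests only on linearity in the channel, it applies unchanged to other input states and other bounded observables.

\onecolumngrid
\appendix

\section{Proof of Theorem \ref{thm:1}}\label{app:1}

\begin{proof}
The lower bound holds because $\cO\subseteq\cO_\Psi$. For the upper bound, fix a feasible pair $(\lambda,B)$ for $\Psi$. Then
\begin{equation}
\frac{\Phi+\lambda B}{1+\lambda}\in\Conv(\cO)\qquad\text{for every }\Phi\in\cO_\Psi,
\end{equation}
by feasibility if $\Phi=\Psi$ and by convexity if $\Phi\in\cO$. Since $L_\epsilon$ is linear, it follows that
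\begin{equation}
\sup_{\Phi\in\cO_\Psi}L_\epsilon(\Phi)+\lambda L_\epsilon(B)\leq(1+\lambda)\sup_{\Phi\in\cO}L_\epsilon(\Phi).
\end{equation}
The channel $B$ does not depend on $\epsilon$, so $\mathbb{E}\,L_\epsilon(B)=0$. Taking expectations therefore gives $\hat C_S(\cF(\cO_\Psi))\leq(1+\lambda)\,\hat C_S(\cF(\cO))$. Now take the infimum over feasible pairs. The statement for $C_D$ follows by averaging over $S$.
\end{proof}

\section{Proof of Theorem \ref{thm:2}}\label{app:2}

\begin{proof}
A feasible pair $(\lambda,B)$ for a channel $\Theta$ expresses it as $\Theta=(1+\lambda)A-\lambda B$ with $A,B\in\Conv(\cO)$. Hence, whenever $\gamma(\Theta)<\infty$, every real affine function $h$ on channels satisfies
\begin{equation}\label{eq:affine}
|h(\Theta)|\leq(1+2\gamma(\Theta))\sup_{\Phi\in\cO}|h(\Phi)|.
\end{equation}
Let $[c_\epsilon-r_\epsilon,\,c_\epsilon+r_\epsilon]$ be the smallest closed interval containing $L_\epsilon(\cO)$, and let $\Phi\in\cO_\Psi^{(k)}$. Equation~\eqref{eq:affine} with $h=L_\epsilon-c_\epsilon$ gives $|L_\epsilon(\Phi)-c_\epsilon|\leq(1+2\gamma_{\max,n})\,r_\epsilon$.

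The quantity $L_\epsilon(\Phi)-c_\epsilon$ is also affine in each factor of $\Phi$ separately. When all factors are free, so is their composition, and the quantity has modulus at most $r_\epsilon$. Applying Eq.~\eqref{eq:affine} to each occurrence of $\Psi$ in turn thus gives $|L_\epsilon(\Phi)-c_\epsilon|\leq(1+2\gamma(\Psi))^k\,r_\epsilon$. Together, the two estimates yield
\begin{equation}\label{eq:pointwise2}
\sup_{\Phi\in\cO_\Psi^{(k)}}L_\epsilon(\Phi)\leq c_\epsilon+\gamma^*r_\epsilon .
\end{equation}
Since $c_{-\epsilon}=-c_\epsilon$, symmetry gives $\mathbb{E}\,c_\epsilon=0$, and so $\mathbb{E}\,r_\epsilon=\mathbb{E}[c_\epsilon+r_\epsilon]=\hat C_S(\cF(\cO))$. The expectation of Eq.~\eqref{eq:pointwise2} is therefore the bound for $\hat C_S$, and averaging over $S$ gives the bound for $C_D$.
\end{proof}

Appendix~F of Ref.~\cite{Bu} states the same bound for the variant $\mathbb{E}\sup_\Phi|L_\epsilon(\Phi)|$ of the complexity. It follows from the same two estimates, with $c_\epsilon=0$ and $r_\epsilon=\sup_{\Phi\in\cO}|L_\epsilon(\Phi)|$.

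\end{document}
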